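# On the undecidability of eliminating the conjugate parameter from the solutions to complex parameter-dependent LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachelier, Henrion, Yeganefar and Mehdi proved that a strict linear matrix inequality (LMI) which depends continuously on a complex parameter $\delta$, and is feasible at each point of a compact set, has a solution polynomial in $\delta$ and $\bar\delta$. They raised the problem of doing without $\bar\delta$. This note shows that, for general LMIs, the problem has no algorithmic solution.

On the closed unit disc, or on any compact planar set with nonempty interior, it is undecidable whether a solution polynomial in $\delta$ alone exists, and no computable function bounds its degree. This holds for LMIs of a fixed size, affine in $\delta$ and $\bar\delta$, which all have solutions of a fixed degree in $(\delta,\bar\delta)$. Allowing rational functions of $\delta$, or any fixed degree in $\bar\delta$, does not restore decidability. Polynomial solvability is also undecidable for linear inequalities imposed on fixed semialgebraic subsets of the two-dimensional torus.

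## 1 Motivation and introduction

The stability analysis of a 2D discrete Roesser model leads to the Stein inequality

$$P(\delta)>0,\qquad M'(\delta)P(\delta)M(\delta)-P(\delta)<0,$$

where $M$ is a rational matrix, the prime denotes conjugate transposition and $\delta$ ranges over the unit circle. Bachelier, Henrion, Yeganefar and Mehdi [2] showed that, for a stable model, one can take $P=Q+Q'$ with $Q$ polynomial in $\delta$. This structure allows the parameter to be removed by the S-procedure.

Once $Q$ is expanded in a basis of Hermitian matrices, the problem takes the form

$$G(x,\delta)=G_0(\delta)+\sum_{i=1}^p \operatorname{Re}(x_i)\,G_i(\delta)>0,\qquad x\in\mathbb C^p,\quad \delta\in K. \tag{1}$$

Here $K\subset\mathbb C^m$ is compact and the $G_i$ are continuous, with Hermitian $n\times n$ values. Thus $G$ is the Hermitian part of the expression studied in [2]. A *solution* is a function $x(\delta)$ satisfying (1) on all of $K$. The LMI is *pointwise feasible* if it is feasible for each $\delta\in K$ separately. The following complex counterpart of Bliman's theorem [3] is known.

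**Lemma 1** ([2, Theorem 7 and the proof of Theorem 1]). *A pointwise feasible LMI (1) has a solution polynomial in $\delta$ and $\bar\delta$. It has a solution polynomial in $\delta$ alone if $m=1$ and either $K$ is the unit circle, or $K$ has empty interior and connected complement.*

The authors of [2] observe that tractable relaxations call for solutions that are polynomial or rational in $\delta$ alone, and they leave the search for such solutions open. The conjugate cannot always be removed. On the closed unit disc, the mean value property shows that $\big|\operatorname{Re}x-|\delta|^2\big|<1/2$ has no holomorphic solution. One might still hope for a test that recognizes when it can be removed, together with a degree bound. Our main result excludes both.

For $m=1$, let $\mathcal P_\mu$ be the set of polynomials in $\delta$ and $\bar\delta$ of degree at most $\mu$ in $\bar\delta$, the degree in $\delta$ being free. Fix a set $S\subset\mathbb N$ which is recursively enumerable but undecidable, such as the set of indices of halting programs.

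**Theorem 1.** *Let $K\subset\mathbb C$ be compact with nonempty interior, and let $\mu\ge0$ be an integer. There is a sequence of LMIs (1), indexed by $k\in\mathbb N$, whose dimensions $n$ and $p$ depend only on $\mu$, whose data are affine in $\delta$ and $\bar\delta$ with coefficients in $\mathbb Q+\mathbf i\mathbb Q$ computable from $k$, and which has the following properties.*

1. *For some $\nu_0$ independent of $k$, each LMI has a solution of total degree at most $\nu_0$ in $(\delta,\bar\delta)$.*
2. *The $k$th LMI has a solution with entries in $\mathcal P_\mu$ if and only if $k\in S$.*
3. *For every computable $\beta:\mathbb N\to\mathbb N$, there are infinitely many $k\in S$ for which every such solution has total degree greater than $\beta(k)$.*

*When $\mu=0$, statement 2 also holds for rational functions of $\delta$ without poles in $K$.*

Thus the hypothesis of empty interior in Lemma 1 cannot be replaced by any algorithmic criterion on the LMI that is both necessary and sufficient. Section 4 shows the same for the hypothesis of connected complement, and for the passage from the circle to the two-dimensional torus.

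The contrast with unrestricted polynomials is sharp. For polynomial data and a semialgebraic $K$, all with rational coefficients, Tarski's algorithm [12] decides pointwise feasibility. It therefore decides the existence of the solutions provided by [3] and by the first part of Lemma 1, and it computes their least degree. For the Lyapunov inequalities of mixed 2D systems, explicit degree bounds are available [5].

Holomorphic solutions to convex constraints on the circle were described through polynomial hulls in [1, 11]. The closest negative result we know in control is that of Blondel and Gevers [4] on simultaneous stabilization. It concerns a nonconvex problem, and it excludes semialgebraic criteria rather than algorithms. We know of no earlier undecidability result for holomorphic solutions to pointwise convex inequalities.

Several ingredients of the proof are classical. Diophantine equations have long been encoded in the coefficients of power series [6, 10], and the reduction to affine data is the usual slack variable argument based on Finsler's lemma [7]. The main new step is in Section 3. It combines Schwarz reflection with Mergelyan's theorem, so that pointwise inequalities can compare the values of an arbitrary continuous function at different points.

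## 2 Matiyasevich's result

In this section, we recall the source of undecidability and turn it into a linear problem on the half-line.

**Theorem 2** (Matiyasevich [8]). *There exist $d\ge1$ and a polynomial $\Phi$ with integer coefficients such that $k\in S$ if and only if $\Phi(k,\alpha)=0$ for some $\alpha\in\mathbb N^d$.*

For a power series $F=\sum_\alpha F_\alpha X^\alpha$ in $X=(X_1,\dots,X_d)$, write $\|F\|=\sum_\alpha|F_\alpha|$. Fix an integer $e>2\deg\Phi$ and define

$$D=\prod_{j=1}^d\Big(1-\frac{X_j}{2}\Big)^e,\qquad R_k=\kappa_k\sum_{\alpha\in\mathbb N^d}\frac{1-2\Phi(k,\alpha)^2}{2^{\alpha_1+\dots+\alpha_d}}\,X^\alpha,\qquad N_k=DR_k,$$

where $\kappa_k>0$ is chosen below. The coefficient $R_{k,\alpha}$ is positive if $\Phi(k,\alpha)=0$ and negative otherwise.

For $0\le a<e$, the series $\sum_{j\ge0}j^aY^j$ is a polynomial of degree at most $a$ divided by $(1-Y)^{a+1}$. Hence $N_k$ is a polynomial of degree less than $e$ in each variable. Its constant term is nonzero, and we choose $\kappa_k$ so that $\|N_k\|=1$. The coefficients of $N_k$ are then rational and computable from $k$. All the $N_k$ belong to the compact set

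$$\mathcal N=\{N\in\mathbb R[X]:\ \|N\|=1,\ \deg_{X_j}N<e\ \text{ for all } j\}.$$

Let $q_\alpha\in[1,2)$ be obtained by dividing $3^{\alpha_1}5^{\alpha_2}\cdots$, formed with the first $d$ odd primes, by a power of $2$. These rational numbers are distinct, and $q_0=1$.

Let $\mathcal V$ be the space of bounded real functions on $(0,\infty)$ such that $V(2t)=V(t)$. For $\|F\|<\infty$ and $V\in\mathcal V$, define

$$(F\star V)(t)=\sum_\alpha F_\alpha V(q_\alpha t).$$

Since $q_{\alpha+\tilde\alpha}/(q_\alpha q_{\tilde\alpha})$ is an integer power of $2$, we have $(F\tilde F)\star V=F\star(\tilde F\star V)$. In particular,

$$(N_k\star V)(1)=\sum_\alpha R_{k,\alpha}\,(D\star V)(q_\alpha). \tag{2}$$

**Lemma 2.** *If $k\in S$, then for every real $c$ there is a continuous $V\in\mathcal V$ with $D\star V\ge1$ and $(N_k\star V)(1)>c$. If $k\notin S$ and $\eta\ge0$, then every $V\in\mathcal V$ with $D\star V\ge-\eta$ satisfies $(N_k\star V)(1)\le2^{de}\eta$.*

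**Proof.** Let $k\in S$ and choose $\alpha^*$ with $R_{k,\alpha^*}>0$. Take a finite set $A\ni\alpha^*$ such that $\sum_{\alpha\notin A}|R_{k,\alpha}|<R_{k,\alpha^*}$. There is a continuous $\varphi\in\mathcal V$, with values in $[0,1]$, which equals $1$ at $q_{\alpha^*}$ and vanishes at the other $q_\alpha$ with $\alpha\in A$. Then $\sum_\alpha R_{k,\alpha}\varphi(q_\alpha)>0$.

Since $\|D^{-1}\|<\infty$, the function $V=D^{-1}\star(1+\lambda\varphi)$ is continuous. For $\lambda>0$ it satisfies $D\star V\ge1$. By (2), $(N_k\star V)(1)$ tends to $+\infty$ with $\lambda$.

If $k\notin S$, all the $R_{k,\alpha}$ are negative. Then (2) is at most

$$\eta\|R_k\|=\eta\,\frac{|N_k(1,\dots,1)|}{D(1,\dots,1)}\le2^{de}\eta.\qquad\Box$$

The conditions of Lemma 2 are linear in $V$, but they relate its values at several points, whereas (1) involves one point at a time. The next section removes this obstacle.

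## 3 The harmonic case

A *harmonic polynomial* is the real part of a polynomial in the complex variable $z$. We use the maximum principle and the following special case of Mergelyan's theorem, due to Lavrentiev.

**Theorem 3** ([9, Theorem 20.5]). *On a compact subset of $\mathbb C$ with empty interior and connected complement, every continuous function is a uniform limit of polynomials in $z$.*

Let $\Pi$ be the open right half-plane, and put

$$E=\{0,\dots,e\}^d,\qquad \mathcal Q=\{q_\alpha:\alpha\in E\}\cup\{2\}.$$

For $q\in\mathcal Q$, the inversion $\sigma_q(z)=25q/\bar z$ is an anticonformal involution of $\Pi$. Define

$$\begin{aligned}
U&=\{z\in\Pi:\ |\operatorname{Im}z|\le\tfrac14,\ \tfrac12\le|z|\le8\},&
L&=\{z\in U:\ |z|=\tfrac12\ \text{ or }\ |\operatorname{Im}z|=\tfrac14\},\\
\Omega_q&=\{z\in U:\ |z|^2\le25q\},&
\Gamma_q&=\{z\in U:\ |z|^2=25q\}.
\end{aligned}$$

The set $L$ is a simple arc which runs along three sides of the segment $[1,4]$ without touching it. The arc $\Gamma_q$ closes the fourth side, and $\sigma_q$ fixes each of its points. Thus

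$$[1,4]\subset\Omega_q,\qquad \partial\Omega_q\subset L\cup\Gamma_q.$$

For $t\in[1,2]$, the point $\sigma_q(qt)=25/t$ does not depend on $q$. It lies in $J=[25/2,25]$. All these sets lie in

$$Z=U\cup\bigcup_{q\in\mathcal Q}\sigma_q(U),$$

which is a compact subset of $\Pi\cap\{|z|\le100\}$.

Put $c=40\cdot3^{de}$. Given $N\in\mathcal N$, consider the following system in the real functions $u$ and $w_q$, $q\in\mathcal Q$:

$$|u|<1\ \text{ on }L,\qquad |w_q|<1\ \text{ on }\sigma_q(L),\qquad |u-w_q|<1\ \text{ on }\Gamma_q, \tag{3}$$

$$|w_2-w_1|<1\ \text{ on }J,\qquad \sum_{\alpha\in E}D_\alpha w_{q_\alpha}>0\ \text{ on }J, \tag{4}$$

$$\sum_{\alpha\in E}N_\alpha w_{q_\alpha}>c\quad\text{at }z=25. \tag{5}$$

Each inequality involves the unknowns at one point only.

**Theorem 4.** *System (3)–(5) is pointwise feasible for every $N\in\mathcal N$. For $N=N_k$, the following statements are equivalent.*

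- (a) *$k\in S$.*
- (b) *The system has a solution made of harmonic polynomials.*
- (c) *The system has a solution each entry of which differs by at most $1$ on $Z$ from a function harmonic in $\Pi$.*

**Proof.** At a point outside $J$, take all unknowns equal to zero. The segment $J$ meets neither $L$ nor any $\Gamma_q$. It does not meet $\sigma_q(L)$ either, because $\sigma_q(J)\subset[1,4]$. At a point of $J$, only (4) and (5) therefore matter.

First choose values satisfying (5), which is possible since $N\ne0$. For $\alpha=(e,\dots,e)$ we have $N_\alpha=0$ and $D_\alpha\ne0$, so the corresponding unknown can be adjusted to satisfy the second condition of (4). Finally take $w_2=w_1$. This proves pointwise feasibility.

*(a) implies (b).* Take $V$ from the first part of Lemma 2, and let $\varepsilon>0$. The set $L\cup[1,4]$ has empty interior and connected complement. Theorem 3 gives a polynomial $f$ such that

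$$|f|<\varepsilon\ \text{ on }L,\qquad |f-V|<\varepsilon\ \text{ on }[1,4].$$

Put $u=\operatorname{Re}f$. The function $\overline{f(\sigma_q(z))}$ is holomorphic in $\Pi$, and $Z$ lies in a closed disc contained in $\Pi$. Truncating a Taylor series, we obtain a harmonic polynomial $w_q$ with $|w_q-u\circ\sigma_q|<\varepsilon$ on $Z$.

The three quantities in (3) are then smaller than $2\varepsilon$. Moreover,

$$|w_q(25/t)-V(qt)|<2\varepsilon,\qquad t\in[1,2].$$

Since $V(2t)=V(t)$, $D\star V\ge1$ and $(N_k\star V)(1)>c$, all of (3)–(5) hold when $\varepsilon$ is small.

*(b) implies (c).* This is immediate.

*(c) implies (a).* By (3), $|u-w_q\circ\sigma_q|<2$ on $L\cup\Gamma_q$, hence on $\partial\Omega_q$. On $\Omega_q$, the function $u-w_q\circ\sigma_q$ differs by at most $2$ from a function harmonic in $\Pi$. The latter is bounded in modulus by $4$ on $\partial\Omega_q$, and so on $\Omega_q$. Evaluating at $z=qt$ gives

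$$|u(qt)-w_q(25/t)|\le6,\qquad t\in[1,2],\quad q\in\mathcal Q. \tag{6}$$

Using (6) for $q=1$ and $q=2$ together with (4), we get $|u(2t)-u(t)|\le13$ on $[1,2]$. Let $V\in\mathcal V$ be the function which agrees with $u$ on $[1,2)$. Then $|u-V|\le13$ on $[1,4)$, and (6) yields

$$|V(q_\alpha t)-w_{q_\alpha}(25/t)|\le19,\qquad t\in[1,2),\quad\alpha\in E. \tag{7}$$

By (4) and (7),

$$D\star V\ge-19\|D\|=-19\,(3/2)^{de}$$

on $[1,2)$, and hence everywhere. If $k\notin S$, Lemma 2 gives $(N_k\star V)(1)\le19\cdot3^{de}$. By (7) at $t=1$, the left side of (5) is then at most $19\cdot3^{de}+19<c$. This is a contradiction. $\Box$

The construction works because $u$ is required to be small on $L$, which encloses nothing, and this leaves $u$ free on $[1,4]$. The difference $u-w_q\circ\sigma_q$ is small on a closed contour, and so it is small inside. The tolerance in (c) will let us treat solutions that contain some powers of $\bar\delta$.

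For later use, split the absolute values and cut $L$ and each $\sigma_q(L)$ into their three pieces. With $v=(u,(w_q))$, system (3)–(5) becomes a finite list

$$\ell_j(v(z))>0\quad\text{for all }z\in\Lambda_j,\qquad j=1,\dots,l. \tag{8}$$

The $\ell_j$ are affine forms with constant coefficients, rational when $N=N_k$. Only the one coming from (5) depends on $N$. The sets $\Lambda_j\subset Z$ are fixed compact arcs, one of which is a single point. They have two properties.

- Each lies on a line or circle orthogonal to the imaginary axis. Indeed, these are horizontal lines, circles centred at $0$, and the circles $|z|^2=\pm100q\operatorname{Im}z$.
- Each has a description $\{h=0,\ g_1\ge0,\dots,g_r\ge0\}$ by polynomials in $\operatorname{Re}z$ and $\operatorname{Im}z$ with rational coefficients. Here $h=0$ is the line or circle, and the $g_i$ express bounds on $\operatorname{Re}z$, $\operatorname{Im}z$ and $|z|^2$.

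## 4 Elimination of the conjugate parameter

We now prove Theorem 1 and then turn to two parameters on the torus.

### 4.1 One complex parameter

We repeatedly use an elementary consequence of compactness.

(C) *If $a$ and $b$ are continuous real functions on a compact set, $b\ge0$, and $a>0$ wherever $b=0$, then $a+\lambda b>0$ for all large $\lambda$.*

**Proof of Theorem 1.** A change of variable $z=a\delta+b$, with $a,b\in\mathbb Q+\mathbf i\mathbb Q$ and $a\ne0$, preserves everything in the statement. We may therefore assume that $\delta=z$ and that $K$ contains the disc $|z|\le200$.

Only real parts appear in (1), so we work with real unknowns in $\mathcal H_\mu=\operatorname{Re}\mathcal P_\mu$. The real part of a multiple of $z^i\bar z^j$ is $|z|^{2\min(i,j)}$ times a harmonic polynomial. Hence $\mathcal H_\mu$ consists of the sums $\sum_{j=0}^\mu|z|^{2j}f_j$ with $f_j$ harmonic polynomials. We transform (8) into an LMI in three steps.

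**i) Controlling the conjugate.** For each entry $f$ of $v$, add an unknown $\hat f$ and the condition

$$\big|\hat f-|z|^{2\mu}f\big|<\theta\quad\text{on }K, \tag{9}$$

where $\theta>0$ is a small rational number depending only on $\mu$. If $f$ is a harmonic polynomial, then $\hat f=|z|^{2\mu}f$ belongs to $\mathcal H_\mu$ and satisfies (9).

Conversely, suppose that $f,\hat f\in\mathcal H_\mu$ satisfy (9) on $|z|\le200$. Write $f=\sum_{j\le\mu}|z|^{2j}f_j$, and expand $\hat f$ in the same way. Then

$$\hat f-|z|^{2\mu}f=\sum_{j=0}^{2\mu}|z|^{2j}F_j,$$

where the $F_j$ are harmonic polynomials and $F_{\mu+j}=-f_j$ for $1\le j\le\mu$.

For $\rho\in[100,200]$, the harmonic polynomial $\sum_j\rho^{2j}F_j$ is bounded in modulus by $\theta$ on $|z|=\rho$, hence on $|z|\le100$. Fix $z$ in the latter disc. The polynomial $\rho\mapsto\sum_j\rho^{2j}F_j(z)$ has degree at most $4\mu$ and is bounded by $\theta$ on $[100,200]$. By equivalence of norms in finite dimension, $|F_j(z)|\le C_\mu\theta$, with $C_\mu$ depending only on $\mu$. We can therefore fix $\theta$ so that

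$$|f-f_0|\le1\quad\text{on }|z|\le100. \tag{10}$$

**ii) Passing from the arcs to $K$.** Consider one condition $\ell(v)>0$ of (8), imposed on $\Lambda=\{h=0,\ g_1\ge0,\dots,g_r\ge0\}$. Introduce new unknowns $y_0,\dots,y_r$ and replace the condition by

$$\ell(v)-\sum_{i=1}^rg_iy_i+h^2y_0>0,\qquad y_i+h^2y_0>0\quad(1\le i\le r),\qquad\text{on }K. \tag{11}$$

Whatever the functions $y_i$ are, (11) implies $\ell(v)>0$ on $\Lambda$.

Conversely, let $v$ be continuous with $\ell(v)>0$ on $\Lambda$. For $i\ge1$, put $y_i=\varepsilon+\lambda\max(-g_i,0)$. Then

$$\ell(v)-\sum_ig_iy_i=\ell(v)-\varepsilon\sum_ig_i+\lambda\sum_i\max(-g_i,0)^2.$$

By (C), this is positive on $K\cap\{h=0\}$ if $\varepsilon>0$ is small and $\lambda$ is then taken large.

The set $\{h=0\}$ is a line or a circle. By the algebraic or trigonometric Weierstrass theorem, we may replace $y_1,\dots,y_r$ by harmonic polynomials while keeping (11) valid on $K\cap\{h=0\}$. By (C) again, a large constant $y_0$ gives (11) on all of $K$.

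**iii) Making the data affine.** Conditions (9) and (11) form a finite list of real inequalities $F(\mathbf v,z)>0$. Each is affine in the vector $\mathbf v$ of all unknowns so far, and polynomial in $z$ and $\bar z$. For some $s\ge1$ depending only on $\mu$, it can be written

$$F(\mathbf v,z)=\xi'(z)H(\mathbf v)\xi(z),\qquad \xi(z)=(1,z,\dots,z^s)^T,$$

where $H(\mathbf v)$ is Hermitian and affine in $\mathbf v$. The vector $\xi(z)$ spans the kernel of the $s\times(s+1)$ matrix

$$B(z)=\begin{bmatrix}z&-1&&\\&\ddots&\ddots&\\&&z&-1\end{bmatrix}.$$

Replace $F>0$ by

$$H(\mathbf v)+YB(z)+B'(z)Y'>0, \tag{12}$$

where the real and imaginary parts of the entries of $Y$ are new real unknowns. The data of (12) are affine in $z$ and $\bar z$. Multiplying by $\xi'$ and $\xi$ shows that (12) implies $F>0$.

Conversely, let $\mathbf v$ be continuous and satisfy $F>0$ on $K$. Apply (C) to $\omega'H\omega$ and $\|B\omega\|^2$, for $z\in K$ and unit vectors $\omega$. It shows that $Y=\lambda B'(z)$ satisfies (12) for large $\lambda$. The real and imaginary parts of the entries of this $Y$ are affine functions, so they are harmonic polynomials.

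Let the LMI associated with $N\in\mathcal N$ be the direct sum of the blocks (12). The $k$th LMI is the one with $N=N_k$. Its dimensions and coefficients are as announced. It remains to check the three statements.

*Statement 1.* The three steps preserve pointwise feasibility. This is clear for (9), and for (12) the argument above applies at a single point. For (11), take $y_0$ large if $h\ne0$. If $h=0$, take the $y_i$ positive, with $y_i$ large when $g_i<0$ and small otherwise.

By Theorem 4 and Lemma 1, the LMI associated with any $N\in\mathcal N$ therefore has a solution polynomial in $(z,\bar z)$. The data depend continuously on $N$, so this polynomial is also a solution for all nearby $N$. Since $\mathcal N$ is compact, finitely many polynomials suffice. Let $\nu_0$ be their largest degree.

*Statement 2.* If $k\in S$, Theorem 4 solves (8) by harmonic polynomials. The three steps extend this to a solution of the LMI with entries in $\mathcal H_\mu$. Conversely, such a solution satisfies (8) and (9), hence (10). Condition (c) of Theorem 4 then holds, and $k\in S$.

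Now let $\mu=0$ and consider a rational solution without poles in $K$. It is holomorphic near the disc $|z|\le200$, so it is uniformly approximable there by polynomials. Its real part satisfies (8), and (c) holds again.

*Statement 3.* Suppose that it fails for some $\beta$. After changing finitely many values of $\beta$, every $k\in S$ has a solution in $\mathcal P_\mu$ of degree at most $\beta(k)$. Then $k\in S$ if and only if there are elements of $\mathcal P_\mu$ of degree at most $\beta(k)$ whose real parts satisfy (8), and satisfy (9) on $|z|\le200$.

This is a first-order sentence over the reals, with rational coefficients computable from $k$. Tarski's algorithm [12] decides it, which contradicts the choice of $S$. $\Box$

The next corollary concerns the hypothesis of connected complement in Lemma 1.

**Corollary 1.** *There is a finite union $K$ of segments and circular arcs for which statements 1–3 of Theorem 1 hold with $\mu=0$, again for LMIs of fixed size with affine data.*

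**Proof.** Take $K=\bigcup_j\Lambda_j$ and omit step i). The real part of a polynomial in $z$ is harmonic in the whole plane, so Theorem 4 applies directly. The rest of the proof of statements 1–3 is unchanged. $\Box$

For rational solutions, such as those given by a well-posed linear fractional representation in $\delta$ alone, the decidable cases can be identified exactly.

**Corollary 2.** *Let $K\subset\mathbb C$ be a compact semialgebraic set defined with rational coefficients. Consider LMIs (1) whose data are polynomial in $(\delta,\bar\delta)$ over $\mathbb Q+\mathbf i\mathbb Q$. The existence of a solution rational in $\delta$, without poles in $K$, is decidable if and only if $K$ has empty interior.*

**Proof.** Theorem 1 treats the case of nonempty interior. Otherwise $K$, being semialgebraic, has zero area. The Hartogs–Rosenthal theorem [13] states that, on a compact set of zero area, every continuous function is a uniform limit of rational functions with poles off the set. By Lemma 1, a rational solution then exists exactly when the LMI is pointwise feasible. Tarski's algorithm decides this. $\Box$

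### 4.2 Two parameters on the torus

The discussion of $n$D discrete models in [2] leads to several parameters on the unit circle $\mathbb T$. By Lemma 1, the conjugate can always be removed from (1) on $\mathbb T$. On $\mathbb T^2$ the question is already undecidable.

**Theorem 5.** *There exist an integer $p$, finitely many fixed compact semialgebraic sets $\Sigma_i\subset\mathbb T^2$, and affine forms $\phi_{k,i}$ on $\mathbb R^p$ with rational coefficients computable from $k$, with the following property. The system*

$$\phi_{k,i}(\operatorname{Re}x(\delta))>0\quad\text{for all }\delta\in\Sigma_i\text{ and all }i \tag{13}$$

*is pointwise feasible for every $k$, and it has a solution polynomial in $(\delta_1,\delta_2)$ if and only if $k\in S$.*

**Proof.** The map $\chi(\delta)=(1+\delta)/(1-\delta)$ sends the open unit disc onto $\Pi$. Let $\Lambda$ be one of the arcs in (8). It lies on a line or circle orthogonal to $\partial\Pi$. Hence there is an automorphism $\gamma$ of the disc such that $\zeta=\chi\circ\gamma$ maps $\chi^{-1}(\Lambda)$ onto an interval $[t_0,t_1]\subset(0,\infty)$.

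For $t$ in this interval, define

$$\psi_t(\delta)=\zeta^{-1}\big(t^2/\zeta(\delta)\big).$$

This automorphism of the disc fixes $\zeta^{-1}(t)$ and has no fixed point on $\mathbb T$. The set

$$\Sigma(\Lambda)=\{(\delta,\psi_t(\delta)):\ \delta\in\mathbb T,\ t\in[t_0,t_1]\}$$

is therefore compact, semialgebraic and disjoint from the diagonal of $\mathbb T^2$.

We claim that a polynomial $f$ of one variable satisfies $\operatorname{Re}f>0$ on $\chi^{-1}(\Lambda)$ if and only if there is a polynomial $y(\delta_1,\delta_2)$ with

$$\operatorname{Re}f(\delta)>\operatorname{Re}y(\delta,\delta)\ \text{ for }\delta\in\mathbb T,\qquad \operatorname{Re}y>0\ \text{ on }\Sigma(\Lambda). \tag{14}$$

Assume (14) and let $a=\zeta^{-1}(t)$. Apply the maximum principle to the real parts of $f(\delta)-y(\delta,\delta)$ and $y(\delta,\psi_t(\delta))$. This gives $\operatorname{Re}f(a)>\operatorname{Re}y(a,a)>0$.

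Conversely, assume that $\operatorname{Re}f\ge2\eta>0$ on $\chi^{-1}(\Lambda)$. Using principal square roots, put

$$\tau(\delta_1,\delta_2)=\zeta^{-1}\Big(\sqrt{\zeta(\delta_1)}\sqrt{\zeta(\delta_2)}\Big).$$

This is a holomorphic map from the open bidisc to the disc. It extends continuously to the closed bidisc, except at the two points where $\{\gamma(\delta_1),\gamma(\delta_2)\}=\{-1,1\}$. We have $\tau(\delta,\delta)=\delta$. Away from the two exceptional points, we also have $\tau(\delta,\psi_t(\delta))=\zeta^{-1}(t)$.

A standard peak function argument removes the discontinuities. Let

$$b=1-\tfrac14\big(\gamma(\delta_1)-\gamma(\delta_2)\big)^2,\qquad y_\varepsilon=\eta+b^\varepsilon\,(f\circ\tau-2\eta),\qquad 0<\varepsilon<1.$$

We have $|b-1|\le1$ on the closed bidisc, with strict inequality in the open bidisc. Moreover, $b$ equals $1$ on the diagonal and $0$ at the exceptional points. Since $f\circ\tau$ is bounded, $y_\varepsilon$ is holomorphic in the open bidisc and continuous on its closure.

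On the diagonal, $y_\varepsilon=f-\eta$. At the exceptional points, $y_\varepsilon=\eta$. At the other points of $\Sigma(\Lambda)$, both $b^\varepsilon$ and $f\circ\tau-2\eta$ have nonnegative real part, so

$$\operatorname{Re}y_\varepsilon\ge\eta-2^\varepsilon\sin(\varepsilon\pi/2)\max_{|\delta|\le1}|f(\delta)|.$$

Thus $y_\varepsilon$ satisfies (14) for small $\varepsilon$. By dilation and Taylor expansion, it is a uniform limit of polynomials on the closed bidisc. This proves the claim.

Now take a vector unknown $x^0$, with one entry for each entry of $v$, and scalar unknowns $y_1,\dots,y_l$. Let (13) consist of the conditions

$$\ell_j(\operatorname{Re}x^0)-\operatorname{Re}y_j>0\ \text{ on the diagonal of }\mathbb T^2,\qquad \operatorname{Re}y_j>0\ \text{ on }\Sigma(\Lambda_j),$$

for $j=1,\dots,l$ and $N=N_k$. The two conditions on $y_j$ are imposed on disjoint sets, so the system is pointwise feasible.

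Apply the claim to $f(\delta)=\ell_j(x^0(\delta,\delta))$. It shows that the system has a polynomial solution if and only if $\operatorname{Re}(g\circ\chi^{-1})$ solves (8) for some vector $g$ of polynomials in one variable. Such a function is harmonic in $\Pi$, so its existence implies $k\in S$ by Theorem 4.

Conversely, if $k\in S$, then (8) is solved by $\operatorname{Re}g_0$ for a polynomial vector $g_0$. The function $g_0\circ\chi$ is holomorphic in the open disc, and $\chi^{-1}(Z)$ is a compact subset of that disc. A Taylor polynomial of $g_0\circ\chi$ of high enough degree provides $g$. $\Box$

**Remark 1.** Add the term $\operatorname{dist}(\delta,\Sigma_i)\operatorname{Re}x_0$ to the $i$th inequality of (13), with one new unknown $x_0$. By (C), this gives an equivalent diagonal LMI (1) on all of $\mathbb T^2$. Its data are continuous, though not polynomial. By Lemma 1, it always has a Laurent polynomial solution. In the language of 2D filters, a noncausal finite impulse response filter meeting the linear band specifications (13) always exists, while the existence of a quarter-plane causal one is undecidable.

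## 5 Conclusion

The elimination of $\bar\delta$ achieved in [2] on the unit circle, and on planar sets with empty interior and connected complement, has no algorithmic extension to general LMIs on the closed disc or on the two-dimensional torus. On the disc, it can raise the required degree from a constant to a quantity that no computable function bounds, even for affine data of fixed size.

The LMIs constructed here are very large, and they are not Stein inequalities. Our results therefore leave the unit circle stability theorem of [2] intact, and they do not exclude positive results for LMIs with special structure. They also leave open the decidability of the problem on the unit circle when the LMI involves the imaginary parts of the unknowns as well as their real parts.
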